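\documentclass[pre,preprint]{revtex4}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\def\BS{Bak-Sneppen }
\def\Z{\mathbb{Z}}
\def\D{\Delta}

\begin{document}

\title{Height of the avalanche hierarchy and parallel time in the Bak-Sneppen model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\BS avalanches are nested, and the parallel dynamics of Machta and Li builds them by pasting subavalanches together. We ask how the height of this hierarchy is distributed. For the nearest-neighbor model on $\Z^d$, in every dimension, we prove that the height of a critical avalanche and the parallel time spent on it each exceed $h$ with probability of order $1/h$. Below the critical point the average parallel time for one avalanche is logarithmic in the distance to criticality. A history, however, must wait for its tallest avalanche. For $t$ steps of independent critical avalanches the typical parallel time is of order $1/P(S>t)$, where $S$ is the duration of an avalanche. We show that this quantity grows at least as a power of $t$ and at most as $\sqrt t$. A power law lower bound also holds on a periodic lattice of $N$ sites with random initial values, for example when $t=N^2$. Thus the hierarchical construction does not generate histories in polylogarithmic time, as simulations had suggested. The lower bounds apply to this construction with any choice of thresholds, and not to arbitrary parallel algorithms.
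\end{abstract}

\maketitle

\section{Introduction}

In the \BS model~\cite{BaSn,PaMaBa96} the smallest number on a lattice is repeatedly replaced, along with its neighbors, by fresh random numbers. This rule organizes the activity into avalanches of all sizes. Each avalanche is a string of smaller avalanches, these are strings of still smaller ones, and the nesting continues down to single time steps. Every avalanche therefore carries a tree. The number of leaves of the tree is the duration $S$ of the avalanche. At the critical threshold $f_c$ its distribution is believed to decay as $S^{-\tau}$, with an exponent that depends on dimension.

Machta and Li~\cite{MaLi} turned this tree into a parallel algorithm, in which many small avalanches are made at once and then pasted together level by level. They measured the {\em average} parallel time for one avalanche in one dimension and found it to be polylogarithmic in the distance to $f_c$. From this evidence and a heuristic argument they concluded that the algorithm produces a history of length $t$ in a time polylogarithmic in $t$.

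In this paper we ask for the {\em distribution} of the height of the tree. The answer is the same in every dimension. If $X$ is either the height of a critical avalanche on $\Z^d$ or the number of rounds of pasting that the algorithm spends on it, then
\begin{equation}
\label{eq:main}
c/h\leq P(X\geq h)\leq C/h \qquad (h\geq1)
\end{equation}
for positive constants $c$ and $C$. No scaling hypothesis is used in the proof.

A $1/h$ tail makes averages misleading. Below $f_c$ the tail is cut off at a power of $1/(f_c-f)$, so the average time is logarithmic. This proves the claim of Ref.~\onlinecite{MaLi} for a single avalanche. But the largest of $n$ independent variables obeying Eq.~(\ref{eq:main}) is of order $n$, and a history is finished only when its slowest avalanche is. We find that $t$ steps of independent critical avalanches typically take a parallel time of order $1/P(S>t)$, which is $t^{\tau-1}$ in the language of exponents. We also prove that this time is at least a positive power of $t$ in every dimension. The conclusion drawn in Ref.~\onlinecite{MaLi} about the running time of the algorithm on histories is therefore incorrect.

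The reason for the exponent one is as follows. At distance $\D$ from $f_c$ an avalanche covers about $1/\D$ sites on average. Suppose this average comes from a fraction $1/y$ of the avalanches, each covering about $y/\D$ sites. When the threshold is raised by $\D/2$, each covered site starts a new subavalanche with probability about $\D/2$. So with probability $1/y$ there are about $y$ subavalanches, and they must be attached one after another. Most of our work goes into proving that there is a single scale $y$ of this kind and that it diverges as a power of $1/\D$.

We build on earlier studies of how avalanches merge as the threshold rises. The equation for the mean duration is due to Paczuski, Maslov and Bak~\cite{PaMaBa96}, and the equation for the full distribution to Maslov~\cite{Ma96}. Marsili, De Los Rios and Maslov~\cite{MaDeMa} closed the latter with a scaling ansatz and used it to compute $\tau$. Meester and Znamenski~\cite{MeZn03,MeZn04} gave the merging process a rigorous graphical representation. H\'enard~\cite{He1} recently proved that the transition on $\Z^d$ is sharp, and we use his estimate for the overlap of two avalanches. For the one-sided model in one dimension he also proved that critical avalanches are finite and bounded the tail of their extent from below~\cite{He2}. The critical and near-critical estimates that we need on $\Z^d$ are not contained in these works and are proved here. Two other results resemble ours but concern different objects. The durations of ``all forward avalanches'' are argued in Refs.~\onlinecite{Ma95} and \onlinecite{PaMaBa96} to have a dimension-independent exponent, which comes from averaging over thresholds. The tree studied by Boettcher and Paczuski~\cite{BoPa} is the genealogy of the random numbers. We know of no previous result on the distribution of the height of the tree of subavalanches.

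\subsection*{Summary}
Section~\ref{sec:tree} defines the avalanche tree and the measures of parallel time. Section~\ref{sec:growth} reviews the growth of avalanches with the threshold. In Sec.~\ref{sec:cutoff} we establish the scale $y$. The $1/h$ law is proved in Sec.~\ref{sec:one} and applied to histories in Sec.~\ref{sec:hist}. Section~\ref{sec:conc} compares the results with simulations.

\section{The avalanche tree and parallel time}
\label{sec:tree}

Only the order of the numbers matters in the \BS model, so we draw them from the exponential distribution with mean one. Our threshold $f$ corresponds to $1-e^{-f}$ for uniform numbers. The lattice is $\Z^d$, with any $d\geq1$, except in Sec.~\ref{sec:torus}.

The first step of an avalanche renews the origin and its $2d$ neighbors. A site is {\em covered} once it has been renewed. Let $\xi(t)$ be the smallest number on the covered sites after step $t$. Step $t+1$ renews the site holding this number and its neighbors. The $f$-avalanche consists of steps $1,\ldots,S$, where $S$ is the first time that $\xi(S)>f$. We write $R$ for its covered set and $W=|R|$.

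We call $\xi(1),\ldots,\xi(S-1)$ the {\em internal values} and place $\xi(t)$ between steps $t$ and $t+1$. Cutting at all internal values above $g$ divides the avalanche into $g$-avalanches. If instead we cut at the largest internal value, and repeat within each of the two pieces, we obtain a binary tree with $S$ leaves. This {\em avalanche tree} is the Cartesian tree~\cite{Vu} of the internal values. Its height $H$ is the number of rounds needed to assemble the avalanche if two pieces are pasted as soon as both are ready. The length $K$ of its leftmost branch is the number of internal values that exceed all earlier ones.

The algorithm of Ref.~\onlinecite{MaLi} fixes $0<q<1$ and uses thresholds $0=f_0<f_1<\cdots$ given by $1-e^{-f_n}=(1-e^{-f_c})(1-q^n)$. Stage $n$ makes all the $f_n$-avalanches in parallel, each by attaching $f_{n-1}$-avalanches one at a time. Cut the avalanche at the internal values above $f_n$, and let $\Omega_n-1$ be the largest number of internal values above $f_{n-1}$ in any piece. The number of rounds of pasting is
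\begin{equation}
D=\sum_{n\geq1}(\Omega_n-1).
\end{equation}
The running time measured in Ref.~\onlinecite{MaLi} for an $f_m$-avalanche is $T(m)=\sum_{n\leq m}\Omega_n=m+D$.

Along a branch of the tree, the cuts with values in $(f_{n-1},f_n]$ all lie in one of these pieces. Hence
\begin{equation}
\label{eq:KHD}
K\leq H\leq D.
\end{equation}
We will bound $K$ from below and $D$ from above. Since Eq.~(\ref{eq:KHD}) holds for any sequence of thresholds, so do our lower bounds. For fixed renewal numbers, lowering $f$ replaces the avalanche by an initial segment. Thus $S$, $W$, $K$, $H$ and $D$ are nondecreasing in $f$.

Probabilities and averages for an $f$-avalanche are written $P_f$ and $\av{\cdot}_f$, and $\av{F;E}$ is the average of $F$ times the indicator of $E$. A subscript on a random variable, as in $W_f$, also gives the threshold. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $q$ and the order of any moment involved. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

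\section{Growth of \BS avalanches}
\label{sec:growth}

In this section we regard the threshold as a time-like parameter, called the {\em level}, and collect the facts that we need. Let $\chi(f)=\av{W}_f$, let $f_c=\sup\{f:\chi(f)<\infty\}$, and put $\D_f=f_c-f$. This $f_c$ is also the threshold for infinite avalanches~\cite{He1}. Almost surely no number equals $f_c$, so $W_f$ increases to $W_{f_c}$ as $f\uparrow f_c$.

\subsection{Graphical representation}

Given the course of a finite $f$-avalanche, the numbers left on its covered sites are independent and exponentially distributed above $f$. This fact leads to the following representation (Sec.~2 of Ref.~\onlinecite{MeZn03}; for $\Z^d$ see Proposition 2.1 of Ref.~\onlinecite{He1}). Each site has an independent Poisson process of {\em marks} of rate one along the level axis. A mark at level $u$ carries an independent $u$-avalanche. We start at level zero with the one-step avalanche and raise the level. Whenever we meet a mark on a covered site $x$, we translate its avalanche to $x$ and append it, with internal value $u$ at the seam. We call this event a {\em paste}. The resulting process has the law of the family of $f$-avalanches, $f<f_c$, and $K_f$ is the number of pastes up to level $f$. The representation holds at all levels if it is stopped when $W$ reaches a given finite size.

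Write $A\oplus_xA'$ for the result of pasting $A'$ onto $A$ at $x$. Throughout, a prime on a random quantity refers to an independent avalanche at the same level. Let $F\geq0$ be a function of the avalanche that is bounded or does not decrease under pastes. Then for $u<f_c$,
\begin{equation}
\label{eq:gen}
\frac{d}{du}\av{F}_u=\Big\langle\sum_{x\in R}\big[F(A\oplus_xA')-F(A)\big]\Big\rangle_u .
\end{equation}
This equation and those derived from it are understood in integrated form.

\subsection{Mean number of covered sites}

Define
\[
\psi_f(w)=\av{\min(W,w)}_f,\qquad \sigma_f(w)=\av{W;W<w}_f,\qquad \psi=\psi_{f_c}.
\]
A paste raises $\min(W,w)$ only if $W<w$, and then by at most $\min(W',w)$. Hence, at all levels,
\begin{equation}
\label{eq:trunc}
\partial_f\log\psi_f(w)\leq\sigma_f(w)\leq\psi_f(w).
\end{equation}
Integrating and letting $w\to\infty$ shows that $\chi$ is finite below $f+1/\chi(f)$. So $f_c>0$ and $\chi(f)\geq1/\D_f$.

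The opposite bound is due to H\'enard and follows from his overlap inequality (Lemma 3.2 of Ref.~\onlinecite{He1}). For finite sets with $0\in R'$ and $3\leq W\leq W'$,
\begin{equation}
\label{eq:overlap}
\sum_{x\in R}|(x+R')\setminus R|\geq WW'/5 .
\end{equation}
We recall the argument. Order $\Z^d$ lexicographically. From the $i$th point of $R$, at most $W-i$ positive and $i-1$ negative displacements lead back into $R$. The sum is therefore at least $\sum_{j=0}^{W-1}(W'-1-2j)^+\geq(W'/W)\lfloor W^2/4\rfloor$, which gives Eq.~(\ref{eq:overlap}). Equation~(\ref{eq:gen}) and the symmetry between $W$ and $W'$ now yield $d\chi/df\geq\chi^2/10$. Thus $f_c$ is finite and
\begin{equation}
\label{eq:chi}
1/\D_f\leq\chi(f)\leq10/\D_f .
\end{equation}

\subsection{Subadditive quantities}

We call $F\geq0$ {\em subadditive above $g$} if $F(A\oplus_xA')\leq F(A)+F(A')$ for pastes at levels above $g$. Examples are $W$, $S$ and the number of $g$-avalanches in $A$.

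\begin{lemma}
\label{lem:sub}
Let $F$ be subadditive above $g$, and let $g\leq f<f_c$.

(i) $\av{F}_f\leq(\D_g/\D_f)^{10}\av{F}_g$.

(ii) $\av{F;W\leq w}_{f_c}\leq e^{\D_g\psi(w)}\av{F}_g$ for every $w$.

(iii) Let $V=F+\D_gW$ and let $k\geq2$ be an integer. If $\av{F}_g\leq1$ and $\D_g\leq\Lambda\D_f$, then $\av{V^k}_f\leq C_{k,\Lambda}\av{V^k}_g$.
\end{lemma}

\pf In (i) and (ii) we may assume that $F$ is bounded, since truncation preserves subadditivity. Equation~(\ref{eq:gen}) gives $d\av{F}/du\leq\chi\av{F}$, and (i) follows from Eq.~(\ref{eq:chi}).

Let $G=F$ when $W\leq w$ and $G=0$ otherwise. A paste raises $G$ only if $W\leq w$, and by at most $G'$. So $d\av{G}/du\leq\psi(w)\av{G}$. On the event $W_{f_c}\leq w$ there are finitely many pastes below $f_c$, and Fatou's lemma gives (ii).

For (iii) let $U=\min(V,M)$. Pastes that raise $U$ occur at rate at most $U/\D_g$. By H\"older's inequality,
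\[
\frac{d}{du}\av{U^k}\leq\frac1{\D_g}\sum_{j=1}^k\binom kj\av{U^{k+1-j}}\av{U^j}
\leq\frac{2^k}{\D_g}\av{U}\av{U^k}.
\]
By (i), $\av{U}\leq11\Lambda^{10}$. We integrate over an interval of length at most $\D_g$ and let $M\to\infty$.
\eop

Taking $g=0$ in (iii) shows that all moments of $W$ and $S$ are finite below $f_c$. Equation~(\ref{eq:gen}) then gives the known relation~\cite{PaMaBa96,MeZn04} for the mean duration, and a companion for $K$,
\begin{equation}
\label{eq:meanS}
\log\av{S}_f=\int_0^f\chi(u)\,du=\av{K}_f .
\end{equation}
In particular $\D_g/\D_f\leq\av{S}_f/\av{S}_g\leq(\D_g/\D_f)^{10}$ for $g\leq f<f_c$.

\section{The cut-off in the avalanche distribution}
\label{sec:cutoff}

In this section we show that the moments of $W$ are all governed by one scale. The result plays the role that Kesten's near-critical estimates~\cite{Ke} play in planar percolation, although the method is different.

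The function $\psi$ is concave, continuous, zero at the origin and, by Eq.~(\ref{eq:chi}), unbounded. For $\delta>0$ we may therefore define
\begin{equation}
\psi(w(\delta))=1/\delta,\qquad y(\delta)=\delta\,w(\delta).
\end{equation}
Since $y=w/\psi(w)$, the function $y(\delta)$ is continuous, nonincreasing and at least one. By Markov's inequality,
\begin{equation}
\label{eq:markov}
P_{f_c}\big(W>w(\delta)\big)\leq1/y(\delta).
\end{equation}
We measure sizes by $Y_f=\D_fW_f$ and write $\mu_k(f)=\av{Y^k}_f$. Equation~(\ref{eq:chi}) says that $1\leq\mu_1\leq10$.

\begin{proposition}
\label{prop:scale}
There is an $a\in(0,1)$ such that, for all $0\leq f<f_c$,
\begin{align}
y(\delta_1)&\geq c\,(\delta_2/\delta_1)^a\,y(\delta_2) &&(0<\delta_1\leq\delta_2\leq f_c),\label{eq:grow}\\
y(\delta/2)&\leq C\,y(\delta)&&(\delta>0),\label{eq:double}\\
\mu_k(f)&\leq C\,y(\D_f)^{k-1}&&(k=1,2,\ldots),\label{eq:mom}\\
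P_f\big(Y\geq c\,y(\D_f)\big)&\geq c/y(\D_f).\label{eq:big}
\end{align}
\end{proposition}

Equations~(\ref{eq:markov}) and (\ref{eq:grow}) imply that $W_{f_c}$ is almost surely finite. A critical avalanche then results from finitely many pastes of subcritical avalanches, so its duration is finite too. The next four subsections prove the proposition.

\subsection{Power law growth of the cut-off}

To prove Eq.~(\ref{eq:grow}) we show that at every scale a fixed share of the avalanches, weighted by size, almost stop growing. Take $w$ large enough that $\delta=20/\psi(w)$ is at most $f_c$. At level $f=f_c-\delta$, Eq.~(\ref{eq:chi}) gives $\psi_f(w)\leq\psi(w)/2$. By Eq.~(\ref{eq:trunc}), the integral of $\sigma_u(w)$ from $f_c-\delta$ to $f_c$ is at least $\log2>1/2$. Hence there is a level $g$ in this interval with
\begin{equation}
\label{eq:share}
\av{W;W<w}_g\geq\psi(w)/40 .
\end{equation}

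Condition on a $g$-avalanche with $W_g<w$. Call a mark {\em small} if its avalanche covers at most $w$ sites, and {\em large} otherwise. Let $\tilde R$ be the set grown from $R_g$ up to level $f_c$ using small marks only. Each site adds new sites at a mean rate of at most $\psi(w)$, so $|\tilde R|$ has mean at most $e^{20}w$. With probability at least $1/2$ it is at most $Jw$, where $J=2e^{20}$.

The large marks are independent of $\tilde R$. If $|\tilde R|\leq Jw$, the mean number of them on $\tilde R$ between $g$ and $f_c$ is at most $Jw\delta\,P_{f_c}(W>w)\leq20J$. If there are none, then $R_{f_c}=\tilde R$. Thus $W_{f_c}\leq Jw$ with conditional probability at least $e^{-20J}/2$. Together with Eq.~(\ref{eq:share}) this gives
\[
\av{W;W\leq Jw}_{f_c}\geq c_0\,\psi(w)
\]
for a constant $c_0>0$. For every $x\in[0,\infty]$ we have $\min(x,2Jw)+x\,1_{\{x\leq Jw\}}\leq2J\min(x,w)$. Therefore
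\[
\psi(2Jw)\leq(2J-c_0)\,\psi(w).
\]
For large $w$, then, the nondecreasing function $w/\psi(w)$ gains a fixed factor greater than one whenever $w$ is multiplied by $2J$. Since $w(\delta_1)/w(\delta_2)\geq\delta_2/\delta_1$, Eq.~(\ref{eq:grow}) follows. The remaining bounded range of $w$ affects only the constant.

\subsection{Weight beyond the cut-off}

\begin{lemma}
\label{lem:tight}
For every $\epsilon>0$ there is an $\eta\in(0,1)$ such that $\av{Y;W>2w(\eta\D_f)}_f\leq\epsilon$ for all $f<f_c$.
\end{lemma}

\pf Fix $f$ and $\eta<1/10$, put $w=w(\eta\D_f)$, and let $B_u=\av{(W-w)^+}_u$. We may assume $B_f>0$. If $W<w$, a paste raises $(W-w)^+$ by at least $(W'-w)^+$. If $W\geq w$, it raises it by the number of newly covered sites, and we apply Eq.~(\ref{eq:overlap}) on the event $W'\geq W\geq w$. This gives
\[
\frac{dB_u}{du}\geq\sigma_u(w)B_u+\frac1{10}\av{W;W\geq w}_u^2\geq\sigma_u(w)B_u+\frac1{10}B_u^2 .
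\]
Using the two inequalities of Eq.~(\ref{eq:trunc}) in turn,
\[
\frac{d}{du}\frac{\psi_u(w)}{B_u}\leq-\frac{\psi_u(w)}{10}\leq-\frac1{10}\frac{d}{du}\log\psi_u(w).
\]
The ratio on the left stays positive, so integration from $f$ to $f_c$ yields $\psi_f(w)/B_f\geq\frac1{10}\log[\psi(w)/\psi_f(w)]$. Now $\psi(w)=1/(\eta\D_f)$ and $\psi_f(w)\leq10/\D_f$. Hence
\[
\av{Y;W>2w}_f\leq2\D_fB_f\leq\frac{200}{\log[1/(10\eta)]},
\]
which is less than $\epsilon$ for small $\eta$.
\eop

\subsection{A martingale for the covered set}

Lemma~\ref{lem:tight} does not control higher moments, because a few very large avalanches might grow faster than the rest. The next estimate rests on the observation that, on average, no set outgrows $\chi$ by more than a bounded factor. Its useful feature is that the exponent $10$ does not depend on $k$.

\begin{lemma}
\label{lem:mart}
For integers $k\geq2$ and $f<f_c$,
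\begin{equation}
\label{eq:mart}
10^{-k}\mu_k(f)\leq\av{S}_f+\int_0^f\Big(\frac{\D_u}{\D_f}\Big)^{10}
\sum_{j=2}^{k-1}\binom kj\mu_j(u)\,\mu_{k+1-j}(u)\,\frac{du}{\D_u}.
\end{equation}
\end{lemma}

\pf For a finite set $R$, let $\phi_u(R)$ be the mean size at level $f$ of the set that the marks grow from $R$, starting at level $u$. The set grown from a union is the union of the sets grown from its parts. So $\phi_u$ is monotone, subadditive and translation invariant. Also $\av{\phi_u(R)}_u=\chi(f)$.

For $u\leq v\leq f$, the set grown from $R$ at level $u$ is the union of the set grown from $R$ at level $v$ and the sets grown from the marks on $R$ between $u$ and $v$. Each such mark grows to mean size $\chi(f)$. Hence
\begin{equation}
\label{eq:lip}
0\leq\phi_u(R)-\phi_v(R)\leq|R|\,(v-u)\,\chi(f).
\end{equation}

The process $Z_u=\phi_u(R_u)/\chi(f)$ is the conditional mean of $W_f/\chi(f)$ given the marks up to level $u$. It is a martingale with $Z_0=1$ and $Z_f\geq Y_f/10$. Equation~(\ref{eq:lip}) with $v=f$ and Eq.~(\ref{eq:chi}) give
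\[
Z_u\leq W_u\big[1/\chi(f)+f-u\big]\leq Y_u .
\]
Between pastes $Z$ is Lipschitz, by Eq.~(\ref{eq:lip}). At a paste it jumps by an amount $I$ with $0\leq I\leq Z'$. The change in $Z^k$ is the integral of $kZ^{k-1}dZ$ plus the sum over jumps of $(Z+I)^k-Z^k-kZ^{k-1}I$, where $Z$ is evaluated just before each jump. The integral has mean zero, since $Z_u\leq f_cW_f$ and $W_f$ has all moments. Consequently
\[
\frac{d}{du}\av{Z^k}\leq\sum_{j=2}^k\binom kj\av{WZ^{k-j}}\av{Z^j}
\leq\chi(u)\av{Z^k}+\frac1{\D_u}\sum_{j=2}^{k-1}\binom kj\mu_{k+1-j}(u)\,\mu_j(u).
\]
Integration, with Eqs.~(\ref{eq:chi}) and (\ref{eq:meanS}), gives the result.
\eop

\subsection{Moments of the covered set}

We now complete the proof of Proposition~\ref{prop:scale}. Fix $k$ with $a(k-1)\geq11$. Let $\epsilon\in(0,1)$, take $\eta$ from Lemma~\ref{lem:tight}, and put $\ell_u=2y(\eta\D_u)/\eta\geq1$. Then $\av{Y;Y>\ell_u}_u\leq\epsilon$. By Eq.~(\ref{eq:grow}),
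\begin{equation}
\label{eq:ell}
(\ell_u/\ell_f)^{k-1}\leq C(\D_f/\D_u)^{11}\qquad(u\leq f),
\end{equation}
with $C$ independent of $\epsilon$.

Fix $f^*<f_c$, and let $Q$ be the supremum of $\mu_k(u)/\ell_u^{k-1}$ over $u\leq f^*$, which is finite. For $u\leq f^*$ and $2\leq j\leq k-1$ we split $\mu_j$ at $Y=\ell_u$ and apply H\"older's inequality to the upper part,
\[
\mu_j(u)\leq10\,\ell_u^{j-1}+\epsilon^{\frac{k-j}{k-1}}\mu_k(u)^{\frac{j-1}{k-1}}
\leq\ell_u^{j-1}\Big(10+\epsilon^{\frac1{k-1}}Q^{\frac{j-1}{k-1}}\Big).
\]
Suppose that $\epsilon Q\geq10^{k-1}$. Then the second term in parentheses is the larger, and $\mu_j\mu_{k+1-j}\leq4\epsilon^{2/(k-1)}Q\,\ell_u^{k-1}$. We insert this bound in Eq.~(\ref{eq:mart}), divide by $\ell_f^{k-1}$, and use Eq.~(\ref{eq:ell}). Since $\av{S}_f\leq(\D_0/\D_f)^{10}$ and $\int_0^f\D_f\D_u^{-2}du\leq1$, the supremum over $f\leq f^*$ gives
\[
Q\leq C_1+C_1\epsilon^{2/(k-1)}Q,
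\]
with $C_1$ independent of $\epsilon$ and $f^*$. Choose $\epsilon$ so that $C_1\epsilon^{2/(k-1)}\leq1/2$. In either case $Q\leq\max(2C_1,10^{k-1}/\epsilon)$. Thus, for a fixed $\eta$ and all $f<f_c$,
\begin{equation}
\label{eq:pre}
\mu_k(f)\leq C\,y(\eta\D_f)^{k-1}.
\end{equation}

Next we prove Eq.~(\ref{eq:double}). It is immediate for $\delta>\eta f_c$, because $y$ is nonincreasing and at least one. For smaller $\delta$ choose levels with $\D_g=\delta/\eta$ and $\D_f=\delta/4$. Lemma~\ref{lem:sub}(iii) with $F=0$ and Eq.~(\ref{eq:pre}) give $\mu_k(f)\leq C\mu_k(g)\leq Cy(\delta)^{k-1}$. So $\av{Y;Y>\lambda y(\delta)}_f\leq1/2$ for a large constant $\lambda$. Because $\mu_1\geq1$, it follows that $\av{\min(Y,\lambda y(\delta))}_f\geq1/2$, and hence $\psi(4\lambda w(\delta))\geq2/\delta$. This means that $w(\delta/2)\leq4\lambda w(\delta)$, which proves Eq.~(\ref{eq:double}).

Equations~(\ref{eq:double}) and (\ref{eq:pre}) give Eq.~(\ref{eq:mom}) for all large $k$. H\"older's inequality and $\mu_1\leq10$ extend it to every $k$.

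Finally, write $\D=\D_f$ and $y=y(\D)$. By Eq.~(\ref{eq:mom}), values $Y>\lambda y$ contribute at most $1/4$ to $\mu_1$ when $\lambda$ is a large constant. Values $Y\leq\D w(4\D)$ contribute at most $\D\psi(w(4\D))=1/4$. The values in between contribute at least $1/2$, so they have probability at least $1/(2\lambda y)$. Since $\D w(4\D)=y(4\D)/4\geq cy$, this proves Eq.~(\ref{eq:big}).
\eop

\subsection{Durations}

The scale $y$ can also be read off from the durations. Let $s(f)=y(\D_f)\av{S}_f$, which increases continuously to infinity as $f\uparrow f_c$. Let
\[
\nu(t)=1/P_{f_c}(S>t),\qquad\Psi(t)=\av{\min(S,t)}_{f_c}.
\]

\begin{proposition}
\label{prop:dur}
For $f_c/2\leq f<f_c$,
\begin{equation}
\label{eq:dur}
y(\D_f)\asymp\av{S^2}_f/\av{S}_f^2\asymp\nu(s(f)).
\end{equation}
For $t\geq1$ we have $\nu(t)\asymp t/\Psi(t)$ and, with $\beta=a/(a+10)>0$,
\begin{equation}
\label{eq:nu}
c\,t^\beta\leq\nu(t)\leq C\sqrt t .
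\end{equation}
\end{proposition}

\pf Let $z=\av{S^2}/\av{S}^2$. Equation~(\ref{eq:gen}) and the Cauchy-Schwarz inequality give
\[
\frac{dz}{du}=-\chi z+2\frac{\av{WS}}{\av{S}}\leq\frac{2\sqrt{\mu_2\,z}}{\D_u}.
\]
Thus $d\sqrt z/du\leq C\sqrt{y(\D_u)}/\D_u$, and Eq.~(\ref{eq:grow}) yields $z(f)\leq Cy(\D_f)$. For the reverse bound take $\D_g=2\D_f$. Given the $g$-avalanche, the marks on $R_g$ alone add a mean duration of at least $W_g\D_f\av{S}_g$. By Jensen's inequality and Eqs.~(\ref{eq:double}) and (\ref{eq:big}), $\av{S^2}_f\geq\mu_2(g)\av{S}_g^2/4\geq c\,y(\D_f)\av{S}_f^2$.

Next we show that $\Psi(s)\asymp\av{S}_f$ for $s=s(f)$. Splitting according to whether $W_{f_c}$ exceeds $w(\D_f)$, we find from Eq.~(\ref{eq:markov}) and Lemma~\ref{lem:sub}(ii) that $\Psi(s)\leq(1+e)\av{S}_f$. For a large constant $\lambda$, concavity and the bound on $z$ give
\[
\lambda\Psi(s)\geq\Psi(\lambda s)\geq\av{S}_f-\av{S^2}_f/(\lambda s)\geq\av{S}_f/2 .
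\]

Dividing $\D_f$ by $\Lambda$ multiplies $\av{S}_f$ by at least $\Lambda$, and multiplies $s$ by at most a constant depending on $\Lambda$. So there is a constant $\lambda_1$ with $\Psi(\lambda_1t)\geq2\Psi(t)$ for large $t$. Then
\[
tP_{f_c}(S>t)\leq\Psi(t)\leq\Psi(\lambda_1t)-\Psi(t)\leq\lambda_1tP_{f_c}(S>t).
\]
This shows that $\nu(t)\asymp t/\Psi(t)$, and hence that $\nu(s)\asymp y(\D_f)$.

Equation~(\ref{eq:big}) and Eq.~(\ref{eq:mart}) with $k=2$ give $y\leq C\mu_2\leq C\av{S}_f$, so $y\leq C\sqrt s$. Equation~(\ref{eq:grow}) gives $\av{S}_f\leq C\D_f^{-10}\leq Cy^{10/a}$, so $y\geq cs^\beta$. Bounded values of $t$ affect only the constants.
\eop

If the exponent $\tau$ exists, in the sense that $P_{f_c}(S>t)=t^{1-\tau+o(1)}$, then Eq.~(\ref{eq:nu}) says that $1<\tau\leq3/2$ in every dimension.

\section{Parallel time for an avalanche}
\label{sec:one}

We can now determine the distribution of the height. In this section and the next, $X$ stands for any one of $K$, $H$ and $D$.

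\begin{theorem}
\label{thm:tail}
On $\Z^d$, for every $d\geq1$, $P_{f_c}(X\geq h)\asymp1/h$ for $h\geq1$. For $f<f_c$, $P_f(X\geq h)\asymp1/h$ holds in the range $1\leq h\leq c\,y(\D_f)$.
\end{theorem}

By Eq.~(\ref{eq:KHD}) and monotonicity in $f$, it suffices to prove the lower bound for $K$ and the upper bound for $D$ at $f_c$.

\subsection{Lower bound}

Let $c_1$ be a constant for which Eq.~(\ref{eq:big}) holds, reduced if necessary so that $4/c_1>y(f_c)$. Given $h\geq1$, choose $\delta<f_c$ with $y(\delta)=4h/c_1$, and put $g=f_c-\delta$. With probability at least $c_1^2/(4h)$ we have $W_g\geq4h/\delta$. In that case the number of marks on $R_g$ between $g$ and $g+\delta/2$ is Poisson with mean at least $2h$. It is at least $h$ with probability at least $1/2$. Every such mark produces a paste. Therefore
\[
P_f(K\geq h)\geq c_1^2/(8h)\qquad\text{whenever }\D_f\leq\delta/2 .
\]
The condition holds at $f_c$. It also holds if $4h/c_1<y(2\D_f)$, and so, by Eq.~(\ref{eq:double}), if $h\leq c\,y(\D_f)$.

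\subsection{Upper bound}

Write $\delta_n=f_c-f_n\asymp q^n$ and $y_n=y(\delta_n)$, and fix $k$ with $a(k-1)\geq11$. Let $\kappa_n$ be the number of $f_{n-1}$-avalanches in an avalanche. It is additive above $f_{n-1}$ and equals one at that level. Lemma~\ref{lem:sub}(iii) and Eq.~(\ref{eq:mom}) give $\av{\kappa_n^k}_{f_n}\leq Cy_n^{k-1}$.

Let $F_n$ be the sum of $\kappa_n^k$ over the $f_n$-avalanches that make up a larger avalanche. Then $\Omega_n^k\leq F_n$, and $F_n$ is additive above $f_n$. For $n\leq m$, Lemma~\ref{lem:sub}(i) and Eq.~(\ref{eq:grow}) give
\[
\av{F_n}_{f_m}\leq C(\delta_n/\delta_m)^{10}\,y_n^{k-1}\leq Cq^{m-n}y_m^{k-1}.
\]
Let $E$ be the event $W_{f_c}\leq w(\delta_m)$. Since $\delta_m\psi(w(\delta_m))=1$, Lemma~\ref{lem:sub}(ii) gives $\av{F_n;E}_{f_c}\leq e\av{F_n}_{f_m}$. Summing over $n$ with Minkowski's inequality, we obtain
\begin{equation}
\label{eq:low}
\av{D^k}_{f_m}\leq Cy_m^{k-1},\qquad
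\Big\langle\Big(\sum_{n\leq m}\Omega_n\Big)^k;E\Big\rangle_{f_c}\leq Cy_m^{k-1}.
\end{equation}

The remaining sum $\sum_{n>m}(\Omega_n-1)$ is at most the total number of internal values above $f_m$, which is $\kappa_{m+1}-1$. Lemma~\ref{lem:sub}(ii) gives $\av{\kappa_{m+1};E}_{f_c}\leq e$. By Eq.~(\ref{eq:markov}) and Markov's inequality,
\[
P_{f_c}(D\geq h)\leq\frac1{y_m}+\frac{Cy_m^{k-1}}{h^k}+\frac{2e}{h}.
\]
Take the first $m\geq1$ with $y_m\geq h$. By Eq.~(\ref{eq:double}), $y_m\leq Ch$, and all three terms are at most $C/h$. This proves Theorem~\ref{thm:tail}.
\eop

\subsection{Average time and fluctuations}

\begin{theorem}
\label{thm:mean}
For $f_c/2\leq f<f_c$ and each integer $k\geq2$,
\[
\av{X}_f\asymp\log(f_c/\D_f),\qquad
\av{X^k}_f\asymp y(\D_f)^{k-1}\geq c\,\D_f^{-a(k-1)}.
\]
In particular, $T(m)$ has mean of order $m$, while its variance grows exponentially with $m$.
\end{theorem}

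\pf Let $y=y(\D_f)$. Theorem~\ref{thm:tail} and Eq.~(\ref{eq:low}), applied at the first $f_m\geq f$, give $P_f(D\geq h)\leq C\min(1/h,\,y^{j-1}/h^j)$ for each large $j$. Summation over $h$ yields $\av{D}_f\leq C\log(2y)$ and $\av{D^k}_f\leq Cy^{k-1}$. By Eq.~(\ref{eq:double}), $\log(2y)\leq C\log(f_c/\D_f)$.

Conversely, $\av{K}_f\geq\log(f_c/\D_f)$ by Eqs.~(\ref{eq:chi}) and (\ref{eq:meanS}). With $\D_g=2\D_f$, the conditional mean of $K_f$ given the $g$-avalanche is at least $Y_g/2$. Hence $\av{K^k}_f\geq2^{-k}\mu_k(g)\geq cy^{k-1}$.
\eop

The last argument also shows that $\av{\kappa_n^2}_{f_n}\geq cq^{-an}$, because $f_n-f_{n-1}\asymp\delta_{n-1}$. The estimate of the running time in Ref.~\onlinecite{MaLi} supposes that $\kappa_n$ has an exponential or stretched exponential tail, on a scale at most polynomial in $n$. Its authors noted that their data did not settle this point. We see that the supposition fails in every dimension.

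Although the exponent in Theorem~\ref{thm:tail} is independent of dimension, $\tau$ appears in the amplitude. For $f\geq f_c/2$ and $h=y(\D_f)$,
\begin{equation}
\label{eq:sum}
\big|\av{\min(K,h)}_{f_c}-\log\av{S}_f\big|\leq C .
\end{equation}
Indeed, $\av{\min(K,h)}_{f_c}\geq\av{K}_f-\av{K^2}_f/h\geq\av{K}_f-C$. In the other direction, $K_{f_c}-K_f$ is less than the number of $f$-avalanches in the critical avalanche. Splitting at $W_{f_c}=w(\D_f)$ as before gives $\av{\min(K,h)}_{f_c}\leq\av{K}_f+1+e$. Equation~(\ref{eq:meanS}) completes the proof of Eq.~(\ref{eq:sum}). If $\tau$ exists, Eqs.~(\ref{eq:dur}) and (\ref{eq:sum}) imply
\begin{equation}
\label{eq:amp}
\lim_{h\to\infty}\frac1{\log h}\sum_{j=1}^hP_{f_c}(K\geq j)=\frac{2-\tau}{\tau-1}.
\end{equation}

\section{Parallel time for a history}
\label{sec:hist}

To make a history, the algorithm of Ref.~\onlinecite{MaLi} draws the successive values of the gap, which is the largest extremal value seen so far. It then builds one avalanche for each gap value, all in parallel. Its running time is at least the largest $X$ among these avalanches. We estimate this maximum in two settings.

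\subsection{The critical state}

We first idealize the critical state as a succession of independent $f_c$-avalanches on $\Z^d$. Let $X^*(t)$ be the largest $X$ among those completed within $t$ steps.

\begin{theorem}
\label{thm:crit}
For each $\epsilon\in(0,1)$ and all sufficiently large $t$,
\[
P\big(\epsilon^2\nu(t)\leq X^*(t)\leq\epsilon^{-2}\nu(t)\big)\geq1-C\epsilon .
\]
The same is true if the avalanche in progress at time $t$ is included. Here $\nu(t)=1/P_{f_c}(S>t)$ lies between $ct^\beta$ and $C\sqrt t$.
\end{theorem}

\pf Write $\nu=\nu(t)$ and $n=\lceil\epsilon\nu\rceil$. If the first $n$ avalanches are not completed by time $t$, then $\sum_{i\leq n}\min(S_i,t)\geq t$. By Proposition~\ref{prop:dur} this has probability at most $n\Psi(t)/t\leq C\epsilon$. By Theorem~\ref{thm:tail}, the probability that none of them has $X\geq\epsilon^2\nu$ is at most $e^{-c/\epsilon}$.

Among the first $\lceil\nu/\epsilon\rceil$ avalanches there is one with $S>t$, except with probability at most $e^{-1/\epsilon}$. In that case they include all that have begun by time $t$. By Theorem~\ref{thm:tail}, the probability that any of them has $X\geq\epsilon^{-2}\nu$ is at most $C\epsilon$.
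\eop

\subsection{Periodic boundary conditions}
\label{sec:torus}

We now turn to the setting for which the algorithm was designed. The lattice is periodic with $N=L^d$ sites, and the initial numbers are independent and distributed like the renewal numbers. Let $K^*(L,t)$ be the largest $K$ among the gap avalanches completed within $t$ steps.

\begin{theorem}
\label{thm:torus}
Let $\rho=\min(L,t/N)$. For every $d\geq1$ there is an $\alpha>0$ such that $P(K^*(L,t)\geq\rho^{\alpha})\to1$ as $\rho\to\infty$.
\end{theorem}

\pf After the avalanche belonging to a gap value $G$, all $N$ numbers are independent and exponentially distributed above $G$. So the gap values form a Poisson process of rate $N$, and each carries, up to translation, an independent avalanche at its own level~\cite{MaLi,MeZn03}. We couple each of these to an avalanche on $\Z^d$ with the same renewal numbers. A connected set of fewer than $L$ sites projects one-to-one onto the periodic lattice. Hence the two avalanches agree whenever the one on $\Z^d$ has $W<L$.

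By Eq.~(\ref{eq:double}) there is a $b\geq10$ with $w(\delta)\leq C\delta^{-b}$ for $\delta\leq f_c$. Put $\D=\rho^{-1/(2b)}$ and $f=f_c-\D$, so that both $w(\D)$ and $\av{S}_f$ are at most $C\sqrt\rho$. Consider the avalanches on $\Z^d$ attached to gap values below $f$.

By Eq.~(\ref{eq:mom}) with $k=2d+1$, the mean number of them with $W\geq L$ is at most $CN(w(\D)/L)^k\leq CL^{-1/2}$. Their total duration has mean at most $Nf_c\av{S}_f\leq Ct/\sqrt\rho$. So, with probability tending to one, they all agree with their periodic counterparts and are completed by time $t$.

Let $h=c\,y(2\D)$, with $c$ as in Theorem~\ref{thm:tail}. The number of these avalanches with gap value in $[f-\D,f]$ and $K\geq h$ is Poisson. Its mean is at least $cN\D/h\geq cN/w(\D)\geq cL^{d-1/2}$, which tends to infinity. Since $h\geq c\rho^{a/(2b)}$, any $\alpha<a/(2b)$ will do.
\eop

For example, with high probability a history of length $t=N^2$ requires at least $t^{\alpha/(2d)}$ rounds of pasting.

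\section{Conclusions}
\label{sec:conc}

We have shown that the height of a critical \BS avalanche on $\Z^d$ has a $1/h$ tail in every dimension. The number of rounds used by the algorithm of Machta and Li has the same tail. Their geometric sequence of thresholds therefore loses only a constant factor, in distribution, against the best schedule on the avalanche tree. The obstacle to polylogarithmic time is the tree itself. A long history contains avalanches whose leftmost branch is already of power law length.

It is not hard to see why simulations suggested otherwise, although this explanation relies on numerical exponents. The measured quantity was the average time for one avalanche, which really is logarithmic. Moreover, $\tau\approx1.07$ in one dimension~\cite{MaDeMa}, and $\av{S}$ diverges roughly as $\D^{-2.7}$~\cite{MaLi}. Equation~(\ref{eq:dur}) then gives $y\sim\D^{-0.2}$. The simulations reduced $\D$ by a factor of about one hundred, over which $y$ changes only by a factor of two or three. The nearly quadratic growth of $\av{T(m)}$ seen in that range must, by Theorem~\ref{thm:mean}, eventually become linear. In two dimensions, where $\tau\approx1.25$~\cite{MaDeMa}, the time for a history should grow roughly as $t^{1/4}$ and be much easier to observe.

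Our lower bounds concern constructions that attach finished subavalanches one after another. They do not exclude a sampler of polylogarithmic depth built on a different principle. What they show is that the nesting of avalanches does not by itself make histories shallow. We have also not proved that $hP_{f_c}(X\geq h)$ converges. If it does for $X=K$, and if $\tau$ exists, then Eq.~(\ref{eq:amp}) identifies the limit as $(2-\tau)/(\tau-1)$.

\end{document}
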